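# Sharp Asymptotic Lower Bounds for Penalized NMF Updates based on Kullback-Leibler, Gamma, and Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**—The update rules of Seki and Takahashi for nonnegative matrix factorization contain a floor $\epsilon$ and a penalty weight $C$, whose effect on the solutions was left open. We determine its leading term for data that sum to one and, for the $\gamma$-divergence, are positive. Near a solution whose product is positive on the support of the data, and at which an explicit constant $\kappa$ is positive, stationary points have excess error of exact order $\min\{\epsilon,\epsilon^{4/5}C^{1/5}\}$ as this quantity tends to zero. If the solution is also a strict local minimizer, $\epsilon$ is fixed and the initial point is attracted to it, the excess error after $l$ iterations follows one universal curve as $l\to\infty$ and $C\to0$. It is asymptotically at least $2/(\eta l)$, where $\eta$ is the exponent of the rule. Both bounds are attained at the global optimum for an open set of positive matrices.

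## 1. Introduction

In nonnegative matrix factorization (NMF), a matrix $X\in\mathbb R_+^{m\times n}$ is approximated as

$$X\approx WH,\qquad W\in\mathbb R_+^{m\times r},\quad H\in\mathbb R_+^{r\times n}. \tag{1}$$

The multiplicative updates of Lee and Seung [1] were extended to many error functions by Yang and Oja [2]. They are usually made well defined by keeping all variables above a floor $\epsilon>0$, as suggested by Gillis and Glineur [3].

The normalized Kullback-Leibler, $\gamma$- and Rényi divergences do not see the scale of $WH$. Seki and Takahashi [4] therefore added a quadratic penalty of weight $C$ on the total mass. They proved that their iterates are bounded and that every limit point is stationary for the penalized problem (see also [5]). They closed by asking how the solutions depend on $\epsilon$ and $C$.

The closest quantitative result we know is due to Hien and Gillis [6, Proposition 1]. For the I-divergence, they showed that the floor raises the optimal value by $O(\epsilon)$. This is an upper bound for global optima, and it involves no penalty. Badeau *et al.* [7] studied the stability and speed of multiplicative updates without a floor.

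In this paper, we find the leading term of the error. We assume that $X$ sums to one, and that it is positive in the case of the $\gamma$-divergence. We work near a solution whose product is positive on the support of $X$. The answer involves one constant $\kappa$, computed from the Lagrange multipliers of that solution. For positive data, $\kappa>0$ exactly when some multiplier is nonzero.

If $\kappa>0$ and $\min\{\epsilon,C\epsilon^4\}\to0$, the excess error of stationary points is asymptotic to the root of an explicit quintic (Theorem 1). If the solution is also a strict local minimizer that attracts the initial point, and $\epsilon$ is fixed, the excess error after $l$ iterations is at least

$$(1-o(1))\max\Big\{\frac{2}{\eta l},\ (2C\kappa^4\epsilon^4)^{1/5}\Big\}\qquad(l\to\infty,\ C\to0).$$

Theorem 2 gives the exact transition between the two terms. The first term does not depend on the data, the dimensions or $\epsilon$; for the Kullback-Leibler rule it is $4/l$. Neither theorem needs a nonsingular Hessian or strict complementarity. Theorem 3 gives an open set of data whose global optimum satisfies the hypotheses.

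The key idea is that the floor pushes the scale of $WH$ upward with a force asymptotically equal to the excess error. The penalty has to balance this force.

## 2. Penalized Updates for NMF

We assume that $X$ has no zero row or column, that $\sum_{ij}X_{ij}=1$, and that $X>0$ for the $\gamma$-divergence. Other totals reduce to this one by rescaling the variables, $\epsilon$ and $C$.

Write $z=(W,H)$, $Y=WH$ and $S=\sum_{ij}Y_{ij}$. The entries of $z$ are denoted by $z_v$. The index sets of column $k$ of $W$ and row $k$ of $H$ are $\mathcal W_k$ and $\mathcal H_k$. The letters $c$ and $K$ denote positive constants that may change from line to line.

Each of the three divergences has the form $D=A-B+\text{constant}$, where

$$A=\frac1a\ln\sum_{ij}Y_{ij}^a,\qquad B=\frac1b\ln\sum_{X_{ij}>0}X_{ij}^{a-b}Y_{ij}^b .$$

The exponents $a>b$ are given in Table 1. For $b=0$ we read $B=\sum X_{ij}\ln Y_{ij}$. The constant makes $D=0$ at $Y=X$.

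**Table 1: Exponents of the three divergences.**

| Divergence | $a$ | $b$ |
|---|---|---|
| Kullback-Leibler | $1$ | $0$ |
| $\gamma$-divergence ($\gamma\ne-1,0$) | $1+\gamma$ | $\gamma$ |
| Rényi ($\rho>0$, $\rho\ne1$) | $1$ | $1-\rho$ |

The original and the penalized problems are

$$\text{minimize } D(z)\ \text{ subject to } z\ge0, \tag{2}$$

$$\text{minimize } L(z)=D(z)+\tfrac C2(S-1)^2\ \text{ subject to } z\ge\epsilon. \tag{3}$$

Put

$$p_v=z_v\partial_vA,\quad q_v=z_v\partial_vB,\quad \pi_v=z_v\partial_v\ln S,\quad G_v=p_v-q_v,\quad \Gamma=CS(S-1).$$

Each of $p,q,\pi$ is a probability vector on the entries of $W$, and also on those of $H$. Each has equal sums over $\mathcal W_k$ and $\mathcal H_k$.

Let $\alpha=\max\{a,2\}$, $\beta=\min\{b,0\}$ and $\eta=1/(\alpha-\beta)$. The rules in [4, Table 3] update first $W$ and then $H$ by

$$z_v\leftarrow\max\{\epsilon,\ z_v(\tilde q_v/\tilde p_v)^\eta\},\qquad \tilde p_v=p_v+CS^2\pi_v,\quad \tilde q_v=q_v+CS\pi_v. \tag{4}$$

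We also allow $C=0$ in (4).

The *normalization* $\hat z$ of $z$ is given by

$$\hat W_{ik}=\frac{c_kW_{ik}}{\sqrt S},\qquad \hat H_{kj}=\frac{H_{kj}}{c_k\sqrt S},\qquad c_k^2=\frac{\sum_jH_{kj}}{\sum_iW_{ik}},$$

where a component with zero product is replaced by zeros. It is a continuous function of the array $(W_{ik}H_{kj}/S)$, and the normalized points form a compact set. Normalization does not change $D,p,q,\pi$, and neither does multiplying one factor by a positive scalar. With $\tau=\epsilon/\sqrt S$, the floor becomes

$$\hat z_v\ge\tau c_k\quad(v\in\mathcal W_k),\qquad \hat z_v\ge\tau/c_k\quad(v\in\mathcal H_k). \tag{5}$$

We call $z\ge0$ *regular* if $Y_{ij}>0$ whenever $X_{ij}>0$. The function $D$ is analytic near a regular point. When $\hat z$ is near a regular point, we have

$$c\pi_v\le p_v\le K\pi_v,\qquad q_v\le K\pi_v,\qquad \hat z_v^2\le\pi_v\le\hat z_v. \tag{6}$$

For a regular normalized stationary point $z^*$ of (2), define

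$$\kappa=2\sum_{k=1}^r\sqrt{g_kg_k'},\qquad g_k=\sum_{v\in\mathcal W_k}\partial_vD(z^*),\quad g_k'=\sum_{v\in\mathcal H_k}\partial_vD(z^*).$$

The geometric means come from balancing the two factors, as in the analysis of regularized scale-invariant models by Cohen and Leplat [8].

**Proposition 1** If $X>0$, then $\kappa>0$ if and only if $\nabla D(z^*)\ne0$.

*Proof* Only the "if" part needs proof. At $z^*=(W,H)$, the matrices $\Lambda=\nabla_WD$ and $\Lambda'=\nabla_HD$ are nonnegative. The chain rule gives $W^T\Lambda=\Lambda'H^T=:N$. Since $WH>0$, if one of $\Lambda,\Lambda'$ is nonzero, then so are $N$ and the other.

Choose $\Lambda_{ik}>0$ and $\Lambda'_{k'j}>0$, and then $s$ with $W_{is}H_{sj}>0$. We get $N_{sk}>0$ and $N_{k's}>0$. Hence row $s$ of $\Lambda'$ and column $s$ of $\Lambda$ are both nonzero. □

## 3. Stationary Points and Their Errors

The following lemma converts forces into errors. It is a weighted relative of the Bochnak–Łojasiewicz inequality (see [9]), and we prove it by the same method. We use the curve selection lemma [10]: every point in the closure of a semianalytic set is the initial point of an analytic curve that lies in the set for all small $t>0$.

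**Lemma 1** Let $z^*$ be regular. Consider a sequence of triples $(z,\mu,\omega)$ with $z>0$, $\mu\ge0$, $\omega\ge0$, $z\to z^*$ and $\omega\to0$, such that

$$\sum_v\mu_v=O(\omega),\qquad G_v(z)-\mu_v=O(\omega\sqrt{z_v}).$$

Then

$$-o(\omega)\le D(z)-D(z^*)\le\sum_v\mu_v+o(\omega).$$

If also $\mu_vz_v=O(\omega^2)$ for all $v$, then $D(z)-D(z^*)=\sum_v\mu_v+o(\omega)$.

*Proof* Suppose that a conclusion fails by more than $\delta\omega$ along a subsequence, where $\delta>0$. With fixed constants, the hypotheses and this failure define a semianalytic set. Choose an analytic curve in it that starts at $(z^*,0,0)$, and put $e(t)=D(z(t))-D(z^*)$.

If $\omega\equiv0$, then $\mu$, $G$ and $e$ vanish on the curve, which is a contradiction. Otherwise let $\nu\ge1$ and $\nu_v\ge0$ be the orders of $\omega(t)$ and $z_v(t)$ at zero. We have $G_v=O(\omega)$, and $G_v=\mu_v+o(\omega)$ if $\nu_v>0$. Hence

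$$te'(t)=\sum_v(\nu_v+O(t))G_v=\sum_v\nu_v\mu_v+o(\omega).$$

This is $O(t^\nu)$, so integration gives

$$e=\sum_v\frac{\nu_v}{\nu}\mu_v+o(\omega).$$

If $\nu_v>\nu$, then $G_v=O(z_v)=o(\omega)$, and so $\mu_v=o(\omega)$. Under the additional hypothesis, $\mu_v=o(\omega)$ also when $\nu_v<\nu$. Thus the conclusions hold on the curve, which is again a contradiction. □

For $x,C>0$, let $\theta(x,C)$ be the positive root of

$$\frac{\theta^5}{2Cx^4}+\frac{\theta^2}{x^2}=1, \tag{7}$$

and put $\theta(0,C)=0$. The root is within absolute constant factors of $\min\{x,(Cx^4)^{1/5}\}$.

**Theorem 1** Consider a sequence of triples $(\epsilon,C,z)$, where $\epsilon,C>0$ and $z$ is a stationary point of (3). Suppose that $\theta(\epsilon,C)\to0$ and that $\hat z$ converges to a regular point $z^*$. Then $z^*$ is a stationary point of (2), and

$$D(z)-D(z^*)=\theta(\kappa\epsilon,C)+o(\theta(\epsilon,C)).$$

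*Proof* Put $\mu_v=z_v\partial_vL=G_v+\Gamma\pi_v$. By stationarity, $\mu_v\ge0$, and $\mu_v=0$ unless $z_v=\epsilon$. The sums of $\mu$ over $\mathcal W_k$ and over $\mathcal H_k$ have a common value $\Phi_k$, and $\sum_k\Phi_k=\Gamma$. In particular, $S\ge1$ and $\tau\le\epsilon$.

Let $d_v=\mu_v/\hat z_v=\partial_vD(\hat z)+O(\Gamma)$. Equality holds in (5) wherever $d_v\ne0$, so

$$\Phi_k=\tau c_k\sum_{\mathcal W_k}d_v=\frac{\tau}{c_k}\sum_{\mathcal H_k}d_v=\tau\Big(\sum_{\mathcal W_k}d_v\sum_{\mathcal H_k}d_v\Big)^{1/2}. \tag{8}$$

Hence $\Gamma\le K\tau(1+\Gamma)$. Where $K\tau\le1/2$, this gives $\Gamma=O(\tau)$. On the rest of the sequence, $\tau$ and $\epsilon$ are bounded below. There $C\epsilon^4\to0$ and $\Gamma\le C\epsilon^4/\tau^4\to0$. So $\Gamma=O(\tau)$ throughout. Moreover,

$$\Gamma\le(\Gamma/\tau)\,\epsilon,\qquad \Gamma^5\le\Gamma^4CS^2=(\Gamma/\tau)^4C\epsilon^4. \tag{9}$$

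Thus $\Gamma\to0$. Passing to the limit in $d_v\ge0$ and $\hat z_vd_v\le\Gamma$ shows that $z^*$ is stationary. Now (8) gives

$$2\Gamma=(\kappa+o(1))\tau. \tag{10}$$

Lemma 1 applies to $(\hat z,\mu,\Gamma)$. If $\kappa=0$, it gives $D(z)-D(z^*)=O(\Gamma)$. This is $o(\theta(\epsilon,C))$ by (9) and (10).

If $\kappa>0$, then (8) gives $\mu_v\hat z_v=O(\tau^2)=O(\Gamma^2)$. Hence $D(z)-D(z^*)\sim2\Gamma\sim y$, where $y=\kappa\tau$. Dividing (10) by $2CS^2$ and using $S=(\kappa\epsilon/y)^2$, we obtain

$$(1+o(1))\frac{y^5}{2C(\kappa\epsilon)^4}+\frac{y^2}{(\kappa\epsilon)^2}=1.$$

Comparison with (7) gives $y\sim\theta(\kappa\epsilon,C)$. □

For $\kappa>0$, the excess error is therefore asymptotic to $\kappa\epsilon$ when $C/\epsilon\to\infty$, and to $(2C\kappa^4\epsilon^4)^{1/5}$ when $C/\epsilon\to0$.

## 4. Estimates for One Iteration

Let one iteration of (4) take $z\ge\epsilon$ first to $z'$ and then to $z''$. Write $u_v=z''_v/z_v$, $x_v=u_v-1$ and $\Delta=L(z)-L(z'')$. In this section, unless an argument is shown, $p_v,q_v,\pi_v,G_v$ and the accompanying $S,\Gamma$ are evaluated just before $z_v$ is updated. The force of the floor is

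$$\mu_v=\tilde p_vu_v^{1/\eta}-\tilde q_v=G_v+\Gamma\pi_v+\tilde p_v(u_v^{1/\eta}-1)\ge0. \tag{11}$$

It vanishes unless $z_v''=\epsilon$, in which case $u_v\le1$.

We need the usual auxiliary function bound [2, 4], but we keep two terms that are normally discarded. Put

$$\varphi_s(u)=\int_1^ut^{s-1}dt,\qquad \psi(u)=u^{1/\eta}\varphi_\beta(u)-\varphi_\alpha(u).$$

Since $\psi'(u)=\eta^{-1}u^{1/\eta-1}\varphi_\beta(u)$, we have $\psi(1)=\psi'(1)=0$, $\psi''(1)=1/\eta$, and $\psi>0$ elsewhere. Also $\psi(0+)=1/\alpha$.

**Lemma 2** Let $C\ge0$. The update of either factor decreases $L$ by at least

$$\sum_v\big(\tilde q_v\varphi_\beta(u_v)-\tilde p_v\varphi_\alpha(u_v)\big)+\Big[U-\frac{\ln(1+\alpha U)}\alpha\Big]+\Big[\frac{\ln(1+\beta U')}\beta-U'\Big]. \tag{12}$$

Here the sums run over that factor, $U=\sum p_v\varphi_\alpha(u_v)$ and $U'=\sum q_v\varphi_\beta(u_v)$. The last bracket is zero if $\beta=0$. Both brackets are nonnegative, and the first sum is at least $\sum p_v\psi(u_v)$.

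*Proof* Each entry of $Y$ is multiplied by a convex combination of the $u_v$. By the power mean inequality and Jensen's inequality, $A$ increases by at most $\alpha^{-1}\ln(1+\alpha U)$. In the same way, $B$ increases by at least $\beta^{-1}\ln(1+\beta U')$, read as $U'$ if $\beta=0$.

With $\bar u=\sum\pi_vu_v$, the penalty increases by

$$CS^2\varphi_2(\bar u)-CS\varphi_1(\bar u)\le\sum_v\pi_v\big(CS^2\varphi_\alpha(u_v)-CS\varphi_\beta(u_v)\big),$$

because $\varphi_2$ is convex and $\varphi_s$ increases with $s$. This proves (12). The brackets are nonnegative because $\ln(1+t)\le t$. Each term of the first sum equals $\tilde p_v\psi(u_v)-\mu_v\varphi_\beta(u_v)\ge p_v\psi(u_v)$. □

Now fix $\epsilon$, and let $z^*$ be a *strict local minimizer*. By this we mean that $z^*$ is regular and normalized, and that $D>D(z^*)$ at all other normalized points near it. Such a point is stationary for (2). Assume that $\kappa>0$, and define

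$$\theta=(2C\kappa^4\epsilon^4)^{1/5},\qquad y=\kappa\epsilon\exp\frac{A(z^*)-A(z)}2,\qquad P=\frac{\theta^5}{y^4},$$

$$e=D(z)-D(z^*),\quad \lambda=A(z'')-A(z),\quad w=\frac\lambda\eta+P-y,\quad \omega=P+\sqrt\Delta.$$

Since $\kappa>0$, some component of $z^*$ has a zero entry in both factors. By (5), $\hat z\to z^*$ therefore forces $\tau\to0$ and $S\to\infty$. As $A(z)=A(\hat z)+\ln S$, we then have

$$y=(1+o(1))\kappa\tau,\qquad 2\Gamma=(1+o(1))P,\qquad L-D=(1+o(1))P/4. \tag{13}$$

**Lemma 3** As $\hat z\to z^*$ and $CS^2\to0$, we have $\hat z''\to z^*$, $\Delta\to0$, $\lambda=O(\sqrt\Delta)$, and

$$-o(y)\le e-y\le w+o(\omega), \tag{14}$$

$$\Theta:=\Delta-\frac{\lambda^2}{2\eta}\ge cw^2-o(\omega^2). \tag{15}$$

*Proof* The number $u_v$ lies between $1$ and $\tilde q_v/\tilde p_v$. In the update of $W$, it is bounded by (6), and

$$\tilde p_v|x_v|\le|G_v+\Gamma\pi_v|\to0.$$

Hence $\sum\pi_v|x_v|\to0$, so $S(z')/S(z)\to1$ and $\hat z'\to z^*$. The same argument then applies to $H$. In particular $\Delta\to0$. Lemma 2 gives $\sum_vp_vx_v^2=O(\Delta)$.

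*Step 1: the decrease of $L$.* For one factor, put $\bar x=\sum p_vx_v$. Then $U=\bar x+O(\Delta)$. The first sum in (12) lies in $[0,\Delta]$ and equals

$$U'-U+CS\sum\pi_v\varphi_\beta(u_v)-CS^2\sum\pi_v\varphi_\alpha(u_v).$$

The last two terms are $o(\sqrt\Delta)$. This follows from the Cauchy–Schwarz inequality, except for the terms $\varphi_\beta(u_v)$ with $u_v<1/2$. For these, (11) gives

$$CS\pi_v|\varphi_\beta(u_v)|\le\tilde p_vu_v^{1/\eta}|\varphi_\beta(u_v)|=O(p_vx_v^2).$$

Thus $U'=\bar x+o(\sqrt\Delta)$, and the two brackets in (12) add up to $\bar x^2/(2\eta)+o(\Delta)$.

The function $\psi$ is strongly convex near $1$ and bounded away from zero elsewhere. So for $u_0$ near $1$ and all $u\in[0,K]$,

$$\psi(u)\ge\psi(u_0)+\psi'(u_0)(u-u_0)+c(u-u_0)^2.$$

Taking $u_0=1+\bar x$, we find that (12) is at least

$$\bar x^2/\eta+c\sum p_v(x_v-\bar x)^2-o(\Delta).$$

Let $\xi$ be the average of the two values of $\bar x$, and put $\sigma^2=\sum_vp_v(x_v-\xi)^2$, summed over both factors. Taylor expansion of $A$ in $Y$ gives $\lambda=2\xi+O(\Delta)$. Hence $\lambda$ and $\sigma$ are $O(\sqrt\Delta)$. Adding the bounds for the two factors yields

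$$\Theta\ge c\sigma^2-o(\Delta). \tag{16}$$

*Step 2: proof of (14).* In $\hat z$, replace by zero every entry with $\partial_vD(z^*)>0$. The resulting point is nonnegative and tends to $z^*$, so its error is at least $D(z^*)$. The mean value theorem and (5) give

$$e\ge(1-o(1))\,\tau\sum_k(g_kc_k+g_k'/c_k)\ge(1-o(1))\kappa\tau.$$

This is the left inequality.

Next, multiply the $W$-entries of $\hat z$ by $u_v/(1+\xi)$. The result is a rescaling of $z'$, and by (6) it is within $O(\sigma)$ of $\hat z$. Since $\nabla D$ is locally Lipschitz,

$$G_v(z')-G_v(z)=O(\sigma\hat z_v)\quad\text{for the entries of }H. \tag{17}$$

For these entries we also have $\pi_v(z')\le K\pi_v(z)$. Therefore (6) and (11) give $G_v(z)-\mu_v=O(\omega\sqrt{\hat z_v})$ for all $v$. Summing (11) gives

$$\sum_v\mu_v=P+\lambda/\eta+o(\omega)=y+w+o(\omega). \tag{18}$$

This sum is $O(\omega)$, so Lemma 1 proves the right inequality in (14). It follows that $e,y,w=O(\omega)$ and $w\ge-o(\omega)$.

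*Step 3: proof of (15).* Let $\Phi_k$ and $\Phi_k'$ be the sums of $\mu$ over $\mathcal W_k$ and $\mathcal H_k$. If $\mu_v>0$, then $u_vz_v=\epsilon$ and $u_v\le1$, so

$$\mu_v\le u_v(\tilde p_v-\tilde q_v)=u_v\hat z_v\big(\partial_vD(z^*)+o(1)\big).$$

Here $u_v\hat z_v$ equals the floor in (5). Hence $\Phi_k\Phi_k'\le\tau^2(g_kg_k'+o(1))$.

By (11) and (17), each of $\Phi_k,\Phi_k'$ is the sum of

$$G_v(z)+\tfrac12P\pi_v(z)+\xi p_v(z)/\eta$$

over its index set, up to $O(\sigma)+o(\omega)$. These two sums coincide. Consequently,

$$\sum_v\mu_v\le\sum_k\Big(2\sqrt{\Phi_k\Phi_k'}+|\Phi_k-\Phi_k'|\Big)\le y+K\sigma+o(\omega).$$

With (18), this gives $|w|\le K\sigma+o(\omega)$. Now (15) follows from (16). □

## 5. Speed of the Penalized Updates

Let $\chi$ be the solution of

$$\chi'=1-\chi^5,\qquad\chi(0)=0.$$

It satisfies $\chi(t)\le\min\{t,1\}$, with $\chi(t)\sim t$ as $t\to0$ and $\chi(t)\to1$ as $t\to\infty$. We say that $z^{(0)}\ge\epsilon$ is *attracted* to $z^*$ if its normalized iterates under (4) with $C=0$ converge to $z^*$.

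**Theorem 2** Fix $\epsilon>0$, and let $z^*$ be a strict local minimizer with $\kappa>0$. The initial points attracted to $z^*$ form a nonempty relatively open subset of $\{z\ge\epsilon\}$. For each of them, as $l\to\infty$ and $C\to0$ at arbitrary relative rates,

$$D(z^{(l)})-D(z^*)=(1+o(1))\,\frac{\theta}{\chi(\eta\theta l/2)},\qquad\theta=(2C\kappa^4\epsilon^4)^{1/5}. \tag{19}$$

For $C=0$, the fraction is read as $2/(\eta l)$.

The proof follows an error divided by a power of the scale. This device comes from the work of Kurdyka *et al.* [9], and it also underlies the normalized margins of [11, 12].

*Proof* Put $E=L-D(z^*)$ and $V(y)=y+\theta^5/(4y^4)$. We study the excess $\zeta=E-V(y)$.

*Step 1: trapping.* Take a small compact neighborhood $\mathcal N$ of $z^*$ among normalized points. For $\hat z\in\mathcal N$, the condition $E\to0$ forces $\hat z\to z^*$, $S\to\infty$ and $CS^2\to0$. By Lemmas 2 and 3, a run that reaches $\mathcal N$ with small enough $E$ stays there. From then on, the estimates of Lemma 3 hold uniformly in $C$ as $E\to0$. By (13) and (14),

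$$E=O(\omega),\qquad \zeta=e-y+o(P),\qquad -o(E)\le\zeta\le w+o(\omega). \tag{20}$$

For $C=0$, the first relation gives $\Delta\ge cE^2$, so every trapped run has $E_l\to0$. A large multiple of a positive point close to $z^*$ is trapped. The iterates depend continuously on $z^{(0)}$ and $C$, and the first assertion follows. Continuity and the monotonicity of $E$ also show that $E_l\to0$ as $(l,C)\to(\infty,0)$.

*Step 2: the excess becomes negligible.* We have $y_{l+1}=y_l\exp(-\lambda/2)$ and $y-P=\lambda/\eta-w$. Hence

$$\zeta_l-\zeta_{l+1}=\Delta-\tfrac12\lambda(y-P)+o(\Delta)=\Theta+\tfrac12\lambda w+o(\omega^2).$$

Suppose that $y_l\ge\theta$. Then $P\le y$, so $\lambda\ge\eta w\ge-o(\omega)$. With (20) and (15), we obtain

$$\zeta_l-\zeta_{l+1}\ge\Theta+\tfrac12\lambda\max\{\zeta_l,0\}-o(\omega^2)\ge cw^2-o(\omega^2). \tag{21}$$

Fix $\delta\in(0,1)$, and let $E_l$ be small in terms of $\delta$. There are two cases.

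If $\zeta_l\ge\delta y_l$, then (20) bounds $y$, $P$ and $|\lambda|$ by $K_\delta|w|+o(\omega)$. Since $\omega^2\le2P^2+\lambda^2/\eta+2\Theta$, inequality (15) gives $\Theta\ge c_\delta\omega^2$. Decreasing $c_\delta$ as needed, we get $\zeta_{l+1}\le(1-\lambda/2)\zeta_l-c_\delta\Delta$. Since $y_{l+1}\le2E_{l+1}$, it follows that

$$\frac{\zeta_{l+1}}{y_{l+1}}\le\frac{\zeta_l}{y_l}-\frac{c_\delta}2\ln\frac{E_l}{E_{l+1}}.$$

If $\zeta_l<\delta y_l$, then $\omega^2=O(E_l)=O(y_l)$, and (21) gives $\zeta_{l+1}/y_{l+1}\le2\delta$.

Start from a large fixed index $l_1$. For small $C$, continuity bounds $\zeta_{l_1}/y_{l_1}$ above and $E_{l_1}$ away from zero. As long as $y$ has stayed at least $\theta$, induction gives

$$\frac{\zeta_l}{y_l}\le\max\Big\{2\delta,\ \frac{\zeta_{l_1}}{y_{l_1}}-\frac{c_\delta}2\ln\frac{E_{l_1}}{E_l}\Big\}.$$

Since $\delta$ is arbitrary, this and (20) show that $\zeta_l=o(y_l)$ in this range as $(l,C)\to(\infty,0)$.

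*Step 3: the differential equation.* Take a sequence $(l,C)\to(\infty,0)$, and put $h=\theta+1/l$. Passing to a subsequence, assume that $\theta/h\to\bar\theta\in[0,1]$. Fix $M\ge2$ and $T>1$. Let $j$ be the first index with $y_j\le Mh$.

Before $j$, we have $P\le y/32$. From a fixed index $l_0$ on, (20) then gives

$$\lambda/\eta\ge E-5P/4-o(\omega)\ge E/2-o(\omega),$$

so $\Delta\ge cE^2$. Thus $j$ is finite and $1/E_j\ge c(j-l_0)$. Also $j\to\infty$, because $h\to0$. Using $\lambda\to0$ and Step 2, we obtain

$$y_j\sim Mh,\qquad \zeta_j=o(h),\qquad E_j=O(h),\qquad jh\le K/M+o(1),$$

where $K$ does not depend on $M$.

Consider the indices $j\le i\le T/h$, stopping if $y_i$ falls below $\theta$. On this range, $\sum\Delta_i\le E_j$ and $P_i=O(h)$, so $\sum\omega_i^2=O(h)$. Summing (21) and using $\zeta_i\ge-o(h)$ gives

$$\zeta_i=o(h),\qquad\sum w_i^2=o(h).$$

By the Cauchy–Schwarz inequality, $\sum|w_i|=o(1)$. By the definition of $w$, the numbers $f_i=h/y_i$ satisfy

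$$\ln f_{i+1}-\ln f_i=\frac{\eta h}{2f_i}\Big(1-(\theta/h)^5f_i^5\Big)+\frac\eta2w_i .$$

This is an Euler scheme in $\ln f$, with step $h$ and total perturbation $o(1)$, for

$$f'=\tfrac\eta2(1-\bar\theta^5f^5),\qquad f(0)=1/M.$$

On $[0,T]$, the solution stays in a compact subset of $\{f>0,\ \bar\theta f<1\}$. The discrete Gronwall inequality therefore gives $f_i=f((i-j)h)+o(1)$, and the stopping never occurs.

Now let $M\to\infty$. The initial value $1/M$ and the time shift $jh$ tend to zero. The solution starting at zero is $\chi(\eta\bar\theta t/2)/\bar\theta$, read as $\eta t/2$ if $\bar\theta=0$. Hence, uniformly for $1\le ih\le T$,

$$y_i\sim\frac{\theta}{\chi(\eta\theta i/2)},\qquad\zeta_i=o(h). \tag{22}$$

If $\bar\theta<1$, then $lh=1+l\theta$ is bounded, and (19) follows from (22) and (20).

If $\bar\theta=1$, then $l\theta\to\infty$. Apply (22) at $i=\lfloor T/h\rfloor$, use the monotonicity of $E$, and let $T\to\infty$. This gives $E_l\le(5/4+o(1))\theta$. On the other hand, $V(y_l)\le(1+o(1))E_l$ by (20). As a function of $y/\theta$, the ratio $V/\theta$ tends to infinity at both ends of $(0,\infty)$ and has its unique minimum $5/4$ at $1$. Hence $y_l\sim\theta$ and $\zeta_l=o(\theta)$. So $e_l\sim\theta$, which is (19). □

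We call a regular normalized point $z^*$ *the unique optimal solution* if every sequence of regular normalized points that minimizes $D$ converges to $z^*$, after permuting components. Such a point is a strict local minimizer.

**Corollary 1** Let $z^*$ be the unique optimal solution, and let $\kappa>0$.

1. As $\theta(\epsilon,C)\to0$, all stationary points $z$ of (3) satisfy
$$D(z)-D(z^*)\ge(1-o(1))\,\theta(\kappa\epsilon,C).$$
2. For fixed $\epsilon$ and each initial point attracted to $z^*$,
$$\lim_{l\to\infty}\ l\cdot\inf_{C\ge0}\big(D(z^{(l)})-D(z^*)\big)=\frac2\eta .$$

*Proof* A sequence violating the first statement would be a minimizing sequence, and Theorem 1 would give a contradiction.

For the second statement, $C=0$ attains the limit. By (19) and $\chi(t)\le t$, no sequence $C\to0$ does better. If $C$ is bounded away from zero, the monotonicity of $L$ bounds $S$ uniformly. Then (5) keeps $\hat z^{(l)}$ away from $z^*$ and its permutations, so the excess error is bounded away from zero. □

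## 6. Data Attaining the Lower Bounds

For the Kullback-Leibler divergence, optima with nonzero multipliers were studied by Kubjas *et al.* [13]. We construct such optima for all three families. The matrix $W_0$ below belongs to a family of Laurberg *et al.* [14], and its uniqueness proof uses the cone idea of Huang *et al.* [15].

**Theorem 3** Let $m=n=6$ and $r=3$. For each divergence in Table 1, the positive matrices of sum one contain a nonempty open set on which (2) has a unique optimal solution, and this solution has $\kappa>0$.

*Proof* Let the rows of $W_0$ be the six permutations of $(0,1,3)/\sqrt{192}$. Then $z_0=(W_0,W_0^T)$ is normalized, and $Y_0=W_0W_0^T$ is positive of rank three. We write $D_X$ to show the data.

*Step 1: $Y_0$ has a unique factorization.* If $W_0t\ge0$, then $\mathbf 1^Tt\ge\|t\|_2$, with equality only on the coordinate axes. This is clear for $t\ge0$. Otherwise we may take $t_3=-1$. Then $t_1,t_2\ge3$, so $\mathbf 1^Tt>0$ and

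$$(\mathbf 1^Tt)^2-\|t\|_2^2=2(t_1t_2-t_1-t_2)>0.$$

Every nonnegative factorization of $Y_0$ with $r=3$ has the form $(W_0T,T^{-1}W_0^T)$. The columns $t^k$ of $T$ and the rows $s^k$ of $T^{-1}$ satisfy

$$3=\sum_k(\mathbf 1\cdot t^k)(\mathbf 1\cdot s^k)\ge\sum_k\|t^k\|_2\|s^k\|_2\ge\sum_kt^k\cdot s^k=3.$$

So $T$ is a scaled permutation matrix.

*Step 2: localization.* The value $D_X$ is the logarithm of the ratio of the power means of orders $a$ and $b$ of the numbers $Y_{ij}/X_{ij}$, with weights proportional to $X_{ij}^a$.

Suppose that $X\to Y_0$ and $D_X(z)\to0$, with $z$ regular and normalized. If $a>0$, scale these numbers to have maximum one and pass to a limit. The equality case of the power mean inequality shows that the limit is constant. If $a<0$, apply this argument to their reciprocals. In both cases $Y\to Y_0$, so $z\to z_0$ up to permutation.

Since $D_X(z_0)\to0$, for $X$ near $Y_0$ it suffices to minimize over a fixed small compact neighborhood $\mathcal N$ of $z_0$.

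*Step 3: choice of data.* Let $\Lambda$ be the indicator matrix of the zeros of $W_0$. The matrix $W_0^T\Lambda$ is symmetric with zero diagonal. For a left inverse $R$ of $W_0$, put

$$Z=\Lambda R+R^T\Lambda^T-R^TW_0^T\Lambda R.$$

Then $Z$ is symmetric, $ZW_0=\Lambda$ and $\langle Z,Y_0\rangle=0$. For small $t\ge0$, define a positive matrix $X_t$ of sum one by

$$(X_t)_{ij}^{a-b}\ \propto\ (Y_0)_{ij}^{1-b}\Big(\frac{(Y_0)_{ij}^{a-1}}{\sum_{i'j'}(Y_0)_{i'j'}^a}-tZ_{ij}\Big).$$

Then $X_0=Y_0$ and $\nabla_YD_{X_t}(Y_0)=tZ$. Hence $\nabla D_{X_t}(z_0)=t(\Lambda,\Lambda^T)$.

*Step 4: optimality.* For $z=z_0+(\delta W,\delta H)\in\mathcal N$, let $\ell$ be the sum of its entries at the zero positions of $z_0$. We claim that

$$\|z-z_0\|\le K(\|Y-Y_0\|+\ell). \tag{23}$$

It suffices to check that the linearization is injective. The equation $\delta W\,W_0^T+W_0\,\delta H=0$ gives $\delta W=W_0T$ and $\delta H=-TW_0^T$ for some $T$. Vanishing at the zero positions makes $T$ diagonal. The equality of column and row sums in a normalized point then gives $T=0$. This proves (23).

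At $X=Y=Y_0$, the Hessian of $D_X$ in $Y$ is $a-b$ times the weighted variance of $\delta Y_{ij}/X_{ij}$. It is positive definite on matrices of sum zero. Also $\langle Z,Y-Y_0\rangle=\ell+O(\|z-z_0\|^2)$. With (23), for small $\mathcal N$ and all small $t>0$ we get

$$D_{X_t}(z)-D_{X_t}(z_0)\ge t\ell/2+c\|Y-Y_0\|^2\qquad(z\in\mathcal N). \tag{24}$$

So $z_0$ is the unique optimal solution for $X_t$.

Fix such a $t$. For $X$ near $X_t$, the minimizers in $\mathcal N$ are near $z_0$. Their partial derivatives at the zero positions of $z_0$ are positive. They therefore have $\ell=0$ and $\kappa>0$.

The normalized points with $\ell=0$ form a smooth manifold near $z_0$. By (23) and (24), $z_0$ is a nondegenerate minimum of $D_{X_t}$ on it. By the implicit function theorem, $D_X$ has only one critical point on this manifold near $z_0$. This proves uniqueness. □

## 7. Conclusion

We have determined how the error of the penalized rules depends on $\epsilon$ and $C$, to leading order, near regular solutions with $\kappa>0$. For fixed $\epsilon$, the limiting excess error decreases only like $C^{1/5}$. For the data of Theorem 3 and any initial point attracted to the optimum, no choice of $C$ improves asymptotically on $2/(\eta l)$, even if $C$ is chosen with knowledge of $l$.

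Theorem 2 is not uniform in $\epsilon$ or in the initial point, and it does not cover non-isolated minimizers. When $\kappa=0$, Theorem 1 gives only an upper bound. Finding the exact orders in these cases remains open.
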